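# Frequent Re-Optimization Can Delay A Swarm: Tight Bounds On The Arrival Time Of Planar Best-Neighbor Pursuit

Claude

*Autonomous unpublished manuscript*

**Abstract.** The time needed by a planar swarm to reach a single static target is investigated, for the scheme in which every agent pursues its neighbor of highest language measure. Speed and communication radius are normalized to $1$. The $N$ point agents start connected to the target and within distance $D$ of it. Every $\Delta$ time units they choose leaders from exactly optimized measures, with a common tie-breaking order, and in between they track these leaders. The failure probabilities that determine the measures may fluctuate arbitrarily. For $D$ above and $\Delta$ below absolute constants, the worst-case arrival time is shown to be of order
$$\min\big\{N,\ D^2\log(2+\min\{N,1/\Delta\})\big\}.$$
A swarm that never revises its first routes arrives in time $O(D^2)$, so re-optimization costs a large swarm a logarithmic factor in the worst case. The upper bound also covers time-independent failure probabilities. The lower bound uses time-dependent ones.

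## 1. Introduction & Motivation

In the swarm controller of Chattopadhyay [1], local failure probabilities determine a language measure at each agent, and each agent moves towards its best neighbor. Motion changes the network, so the measures are recomputed repeatedly. The benchmark in [1], called the ideal process, is the limit in which the time between optimizations tends to zero.

Each optimization treats the relays as stationary, although they are also moving. This raises a question: *for how long can a swarm be kept from its target by its own re-optimization?* We allow the failure probabilities to change between optimizations. Such fluctuations are simulated in [1] for a frozen swarm, while its theory assumes that the probabilities depend on positions only.

We answer the question, up to constant factors, for the planar single-target model of Section 3. With communication radius $R_c$, speed $v_s$ and optimization period $\Delta$, the worst-case arrival time of $N$ agents starting within distance $D$ of the target is of order
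$$\frac{R_c}{v_s}\,\min\left\{N,\ \frac{D^2}{R_c^2}\log\Big(2+\min\Big\{N,\frac{R_c}{v_s\Delta}\Big\}\Big)\right\},$$
provided $D/R_c$ is large enough and $v_s\Delta/R_c$ is small enough. In a fixed arena, any such period therefore gives a bound independent of $N$. No such bound holds uniformly as $\Delta\to0$.

The logarithm has a simple origin. Suppose agents stream through a bend, and the local lead is handed repeatedly to the agent just passing it. The followers then aim at an almost stationary point. If this point drifts sideways at speed $\kappa$, a follower turns by about $\kappa$ each time it halves its distance to the point. With $k$ length scales available, a bend of angle $\alpha$ drifts at speed only about $\alpha/k$. We show that such bends can be sustained all around a loop, and that nothing slows the swarm by more.

An exponential decay of the swarm diameter at rate $v_s/R_c$ is stated in [1]. It cannot hold uniformly in $D$, since the agents have bounded speed. A version of the hop-counting argument of [1] does give the bound $O(N)$ (Proposition 1 below).

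The closest other work concerns gathering with limited visibility [3, 4]. In normalized units, planar continuous-time protocols that move every vertex of the convex hull into the hull at full speed gather in time $O(ND)$, and this is tight for that class [6]. Bounds independent of $N$ are known for the bisector rule [5], and for discrete-time protocols whose destinations are well centered in the local convex hull, which need $O(D^2)$ rounds [7]. These last results use the geometric choice of destination. A best neighbor, however, can be arbitrarily close and can lie on the boundary of the hull. For this rule, our result reduces the dependence on $N$ in a fixed arena from linear to logarithmic.

We borrow the convex hull as a measure of progress from [3, 4, 6]. The straightening of paths by chain pursuit goes back to Bruckstein [8], and the connection between rendezvous and curve shortening appears in [9].

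Section 2 reduces measures to rankings, and Section 3 defines the motion. Section 4 proves the upper bound, and Section 5 constructs a matching slow swarm. Section 6 lists open problems.

## 2. Background: Language Measure & Rankings

Let $0$ denote the target and $1,\dots,N$ the agents, and let their communication graph be connected. Fix $\theta\in(0,1)$ and failure probabilities $\lambda_{ij}\in[0,1)$. In the automaton of [1], a move from $i$ to a neighbor $j$ is either enabled, with value $(1-\theta)(1-\lambda_{ij})\nu_j$, or replaced by a self-loop. The optimal language measure [1, 2] therefore solves
$$\nu_0=1,\qquad \nu_i=\frac{1-\theta}{|\mathcal N(i)|}\sum_{j\in\mathcal N(i)}\max\big\{\nu_i,\ (1-\theta)(1-\lambda_{ij})\nu_j\big\},\tag{1}$$
where $\mathcal N(i)$ is the set of neighbors of $i$. The right side is a contraction in the maximum norm, so the solution is unique.

**Definition 1 (Ranking).** A *ranking* is a strict order of $\{0,\dots,N\}$ in which the target is best and every agent has a better neighbor.

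**Lemma 1 (Measures And Rankings).** *Ordering by $\nu$, with ties broken by index, gives a ranking. Conversely, for every $\theta$, every ranking arises in this way from failure probabilities not exceeding $N(N+2)\theta$.*

*Proof.* By (1) and connectivity, $0<\nu_i<1$ for every agent. If no neighbor of $i$ had a larger measure, then (1) would give $\nu_i=(1-\theta)\nu_i$, which is impossible.

Conversely, let $\beta=(1-\theta)^2/(1+N\theta)$, and give the values $1,\beta,\dots,\beta^N$ to the vertices in order of rank. Take $\lambda_{ij}=\lambda_i$. For $\lambda_i=0$, the better neighbor of $i$ makes the right side of (1) at least
$$(1-\theta)\nu_i\Big(1+\frac1N\Big(\frac{1-\theta}{\beta}-1\Big)\Big)>\nu_i .$$
For $\lambda_i=1-\beta^N\le N(N+2)\theta$, the right side is $(1-\theta)\nu_i$. An intermediate value gives equality. ∎

## 3. The Swarm Model

**Notation.** We take $R_c=v_s=1$. Agent $i$ is at $x_i(t)\in\mathbb R^2$, and the target is at $x_0=0$. Neighbors are at distance at most $1$. Initially the graph, including the target, is connected, and $|x_i|\le D$. We write
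$$L=\log(2+\min\{N,1/\Delta\}).$$

**Definition 2 (Best-Neighbor Pursuit).** Time is divided into *rounds* of length $\Delta$. At the start of each round a ranking is given, and agent $i$ takes its best neighbor $b(i)$ as its *leader*. During the round,
$$\dot x_i=\frac{x_{b(i)}-x_i}{\ell_i},\qquad \ell_i=|x_{b(i)}-x_i|,$$
as long as $\ell_i>0$. An agent that meets its leader moves with it.

This is the freeze, optimize and move process of [1], with agents tracking the current position of their leaders. Failure probabilities only influence the ranking, and no agent is removed. Agents that meet have the same best neighbor in later rounds, so they stay together.

**Definition 3 (Worst-Case Arrival Time).** $T^\star(N,D,\Delta)$ is the supremum, over initial configurations and sequences of rankings, of the first time at which all agents are at the target. By Lemma 1, it is also the worst case over time-dependent failure probabilities.

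**Lemma 2 (Properties Of The Motion).**

1. *Each $\ell_i$ is non-increasing during a round. Hence the graph stays connected.*
2. *The convex hull of the agents and the target is non-increasing.*
3. *If $|x_i-x_j|+\max\{\ell_i,\ell_j\}\le1-2\Delta$, then $b(i)=b(j)$.*
4. *If $|x_i-x_{b(j)}|\le1-2\Delta$ and $b(i)\ne b(j)$, then $|x_{b(i)}-x_j|\ge1-2\Delta$.*

*Proof.* Statement 1 holds because a leader moves at speed at most $1$.

For a linear function $f$, the derivative of $\max_i f(x_i)$ equals $f(\dot x_i)$ for every maximizer $i$, at almost every time. The best-ranked maximizer is the target or has $\ell_i>0$. In both cases $f(\dot x_i)\le0$, which gives Statement 2.

At the start of a round, $b(i)$ is the best vertex in the closed unit disc about $x_i$. Distances change by at most $2\Delta$ in a round. So in Statement 3 each leader is at least as good as the other. In Statement 4, $b(i)$ is better than $b(j)$, and thus started outside the disc of $j$. ∎

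**Proposition 1 (Elementary Bounds).** *We have $T^\star\le N(1+\Delta)$. If the leaders chosen at time $0$ are instead kept forever, all agents arrive by time $2(2D+1)^2$.*

*Proof.* If some agent has not arrived at the start of a round, then by connectivity some such agent is adjacent to the target. It arrives within time $1$. This gives the first bound.

In a chain $i,b(i),b(b(i)),\dots,0$, non-consecutive members are initially more than $1$ apart. Discs of radius $1/2$ about alternate members are disjoint, so the chain has at most $2(2D+1)^2$ links. With fixed leaders, each agent arrives at most one time unit after its leader. ∎

## 4. Upper Bound On The Arrival Time

We first show that where the hull shrinks slowly, its vertices occupy many length scales around one leader. We then show that this requires both short rounds and many agents.

In this section $D\ge1$, $d>0$ is a sufficiently small absolute constant, $\Delta\le d$, and $\epsilon=d/L$. Implied constants are absolute and independent of $d$. Fix a time $T\ge2$ at which some agent is farther than $1$ from the target.

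### 4.1. Short Arcs And Quiet Times

On an arc of unit vectors of length $2\pi/3$, the support function of the hull is at least $1/2$ throughout $[0,T]$. Cut this arc into $J=\lceil8\pi D/d\rceil$ equal arcs. Call one of them *short* at time $t$ if the hull points with an outer normal in it form a set of diameter at most $d$.

The perimeter of the hull is at most $2\pi D$, and each edge is counted by at most two arcs. So at least half of the arcs are short at any time. We fix an arc $W$ that is short for at least half of $[1,T]$.

Choose orthonormal coordinates $(\xi,\eta)$ with the $\eta$-axis bisecting $W$. Put $\omega=\tan(\pi/3J)$, so that $\omega\le d$ and $1/\omega=O(D/d)$. For *slopes* $m\in[-1,1]$, define
$$f_m(\xi,\eta)=\eta/\omega-m\xi,\qquad h(m,t)=\max_i f_m(x_i(t)),\qquad \sigma=-\partial_t h .$$
The function $h$ is convex in $m$. Maximizers are called *support points*, and $-\xi$ is a subgradient of $h(\cdot,t)$ at each of them. They are at distance at least $1/2$ from the target.

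As in Lemma 2, for almost every $(m,t)$ there is a *support agent* $i$ with $\ell_i>0$ and
$$\sigma(m,t)=-f_m(\dot x_i)=\frac{h(m,t)-f_m(x_{b(i)})}{\ell_i}\ \ge0 .\tag{2}$$
We discard the null set of times at which (2) fails on a set of slopes of positive measure. The total rate $S(t)=\int_{-1}^1\sigma(m,t)\,dm$ satisfies
$$\int_0^T S\,dt\le4D/\omega .\tag{3}$$

**Definition 4 (Calm And Quiet Times).** A time $t$ is *calm* if $S(t)\le10^{-5}$. A time $t\in[1,T]$ is *quiet* if $W$ is short at $t$, $S(t)\le\epsilon$, and $\int_{t-s}^tS\le\epsilon s$ for all $s\in[0,1]$.

**Lemma 3 (Short Links).** *Suppose the support points for slopes in $[m-\mu,m+\mu]\subset[-1,1]$ have abscissae in an interval of length $a$. If (2) holds and $\sigma(m,t)\le\mu/4$, then the support agent has $\ell_i\le4a$, and its velocity $v$ satisfies $|v_\eta|\le2\omega$ and $|v_\xi|\ge1/2$.*

*Proof.* The velocity bounds follow from $v_\eta=\omega(mv_\xi-\sigma)$. Let $m'=m-\mu\operatorname{sign}v_\xi$, so that $f_{m'}(v)=\mu|v_\xi|-\sigma\ge\mu/4$. If $x'$ is a support point for $m'$, then
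$$\ell_i\mu/4\le f_{m'}(x_{b(i)}-x_i)\le f_{m'}(x'-x_i)\le f_m(x'-x_i)+\mu a\le\mu a .\qquad∎$$

### 4.2. The Swarm At A Quiet Time

Fix a quiet time $t$, and let $\mathcal G=\{m:|m|\le1/2,\ \sigma(m,t)\le40\epsilon\}$. Its complement in $[-1/2,1/2]$ has measure at most $1/40$.

By Lemma 3, the support agents for $\mathcal G$ have links of length at most $4d$. By Lemma 2(3), they have a common leader. Move the origin to the position of this leader at time $t$. This does not change $\sigma$.

The function $g(m)=h(m,t)$ is now convex and non-negative. We have $|g'|\le5d$, and $g\le4d$ on $\mathcal G$ by (2), so $g\le14d$ everywhere. Reflecting $\xi$ if necessary, we assume that $g$ is non-decreasing on $[0,1]$.

**Notation.** Put $g_j=g(j/20)$, $w(s)=g_4+20\epsilon s$ and $\Lambda=\exp(1/(3200\epsilon))$. For small $d$ we have $\Lambda\ge\epsilon^{-2}$.

**Lemma 4 (Separation Of Scales).** *We have $g_1>0$, and $g_{j+1}\ge\Lambda g_j$ for $1\le j\le9$.*

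*Proof.* For almost every $m\in\mathcal G\cap[0,1/2]$, Lemma 3 gives $g'(m)\ge\ell_i/2>0$. Hence $g(m)=\sigma\ell_i\le80\epsilon g'(m)$. Each interval of length $1/20$ in $[0,1/2]$ meets $\mathcal G$ in measure at least $1/40$. Thus $g_1>0$, and integrating $(\log g)'$ gives the rest. ∎

**Lemma 5 (The Recent Past).** *For $0\le s\le1$, the whole swarm at time $t-s$ lies in the half-plane*
$$\eta/\omega-\xi/10\le w(s).\tag{4}$$
*If $t-s$ is calm, there are an* inner *and an* outer *support agent at that time, with a common leader $\pi(s)$, such that:*

1. *The inner agent and $\pi(s)$ are within $O(w(s))$ of the origin.*
2. *The outer agent is within $O(d)$ of the origin and has $-\xi\ge4(g_8-w(s))$.*

*Proof.* The function $h(\cdot,t-s)-g$ is non-negative, with integral at most $\epsilon s$. So every interval of length $1/20$ contains a slope where it is at most $20\epsilon s$. By convexity, for $j\in\{2,9\}$,
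$$0\le h(m,t-s)\le\Gamma_j:=g_{j+2}+20\epsilon s\qquad\text{when }|m-j/20|\le1/20 .$$
Taking $m=1/10$ gives (4). For $|m-j/20|\le1/40$, subgradients are at most $40\Gamma_j$ in modulus, so the support points are within $O(\Gamma_j)$ of the origin.

At a calm time, some slope within $1/80$ of $j/20$ satisfies (2) with $\sigma\le1/320$. By Lemma 3 with $\mu=1/80$, its support agent has a link of length $O(\Gamma_j)$.

Take $j=2$ for the inner agent and $j=9$ for the outer one. They share a leader by Lemma 2(3). For the outer one, convexity gives
$$-\xi\ge4\big(h(8/20,t-s)-h(3/20,t-s)\big)\ge4(g_8-w(s)).\qquad∎$$

The position of the leader is thus almost stationary. A single leader moves at unit speed, so this limits the length of a round.

**Lemma 6 (Smallest Scale).** *We have $g_4\ge\epsilon\Delta$. Consequently, there are no quiet times if $N\ge1/\Delta$.*

*Proof.* Suppose $g_4<\epsilon\Delta$. The last complete round before $t$ lies in $[t-2\Delta,t]$, and its non-calm times have measure $O(\epsilon\Delta)$. So it contains two calm times at least $\Delta/2$ apart.

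At each of these times, the inner agent and its leader are within $O(\epsilon\Delta)$ of the origin. All four stay within $2\Delta$ of the origin during the round. By Lemma 2(3), the two leaders are the same vertex $\pi$. It is not the target, which is at distance at least $1/2-5d$.

Lemma 2(4), with $i=\pi$, gives $\ell_\pi\ge1/2$ throughout the round. Hence the heading of $\pi$ turns by $O(\Delta)$, and $\pi$ moves at least $\Delta/4$ between the two times. This is a contradiction.

It follows that $\Lambda^5\epsilon\Delta\le g_9\le1$, so $\Lambda\le1/\Delta$. If $N\ge1/\Delta$, however, then $\Lambda=\exp(L/(3200d))>1/\Delta$. ∎

Assume now that $N<1/\Delta$, and put $M=320N$. Then $\epsilon\log(1+M)=O(d)$ and $\Lambda\ge1000M$. The next lemma finds an agent that is at the very end of a long approach.

**Lemma 7 (Long Approach).** *For every quiet time $t$, there are an agent $i$ and a number $r\in[\Delta,1/M]$ such that $\ell_i(t)\le2r$, and*
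$$\ell_i(t-s)\ge s/4\qquad\text{whenever }0\le s\le Mr\text{ and }t-s\text{ is calm}.$$

*Proof.* Choose $m\in\mathcal G\cap[5/20,6/20]$ at which (2) holds and $g$ is differentiable. Let $i$ be its support agent, and let $r=g'(m)=-\xi_i(t)$. Lemma 3 gives $\ell_i(t)\le2r$. Convexity gives $10g_5\le r\le20g_7$. By Lemmas 4 and 6,
$$g_4\le\epsilon r,\qquad \Delta\le\epsilon r,\qquad 50Mr\le g_8\le14d .$$
For $s\le Mr$, we thus have $w(s)=O(\epsilon(r+s))$. The outer agent has $-\xi\ge100Mr$. It also has $|\eta|\le\omega|\xi|$, by (4) and $h\ge0$.

Write $z(s)=x_i(t-s)=(-\rho,-\phi\rho)$. Then $\rho(0)=r$, $|\phi(0)|\le4\omega$, and $\rho\le r+s$. Let $[0,s_*]$ be the largest initial interval of $[0,Mr]$ on which
$$\rho\ge(r+s)/2,\qquad|\phi|\le1/100.\tag{5}$$
On this interval (4) forces $\phi\ge0$. We distinguish three cases, with primes denoting derivatives in $s$.

*(Case 1: $t-s$ is calm and $b(i)=\pi(s)$.)* The leader is within $O(\epsilon\rho)$ of the origin, so $z'=z/|z|+O(\epsilon)$. Hence $\rho'\ge0.9$, $\phi'=O(\epsilon/\rho)$, and $\ell_i\ge s/4$.

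*(Case 2: $t-s$ is calm and $b(i)\ne\pi(s)$.)* Let $y=x_{b(i)}$, and let $x$ be the position of the inner or the outer agent. Lemma 2(4) gives $|y-x|\ge1-2\Delta$. Thus $1/2\le\ell_i\le1$, and
$$2\langle y-z,x-z\rangle\le|x-z|^2+4\Delta .$$
Since $r/4\le|x-z|=O(d)$, the heading $v=(y-z)/\ell_i$ has component at most $O(d)$ in the direction of $x-z$.

The two choices of $x$ give directions within $1/50$ of $(1,0)$ and of $(-1,0)$. Therefore $|v_\xi|\le1/10$. Applying (4) to $y$ gives $v_\eta\le O(d)$, so $v_\eta\le-0.9$. It follows that
$$\phi'=(v_\eta-\phi v_\xi)/\rho\le-1/(2\rho).$$

*(Case 3: $t-s$ is not calm.)* Here $|\phi'|\le2/\rho$. This case occupies measure $O(\epsilon s)$ in every $[0,s]$. Integration by parts bounds its total contribution to $\phi$ by $O(\epsilon\log(1+M))=O(d)$.

Case 1 also contributes $O(d)$. If $E$ is the set on which Case 2 holds, then
$$\phi(s)+\frac12\int_{E\cap[0,s]}\frac{ds'}{\rho(s')}\le O(d).$$
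Both terms are non-negative. Hence $\phi=O(d)$ and $|E\cap[0,s]|=O(d)(r+s)$, and so
$$\rho(s)\ge r+0.9s-O(d)(r+s).$$
Both inequalities in (5) are therefore strict at $s_*$, which forces $s_*=Mr$. Cases 1 and 2 give the bound on $\ell_i$. ∎

### 4.3. Counting Quiet Times

**Proposition 2 (Upper Bound).** *There are absolute constants $C,\Delta_0>0$ such that $T^\star\le CD^2L$ for all $N\ge1$, $D\ge1$ and $0<\Delta\le\Delta_0$.*

*Proof.* We first show that the quiet times have measure at most $T/10$. By Lemma 6 we may assume $N<1/\Delta$. Assign to each quiet time $t$ an agent and a number $r(t)$ from Lemma 7, and let $Q_i$ be the set of times assigned to $i$.

Quiet times are calm. So for $t'<t$ in $Q_i$,
$$t-t'\le Mr(t)\quad\Longrightarrow\quad t-t'\le4\ell_i(t')\le8r(t').\tag{6}$$

Select $t\in Q_i$ with $r(t)$ at least half the supremum of $r$, delete all times within $16r(t)$ of it, and repeat on what remains. This terminates because $r\ge\Delta$.

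Any two selected times are more than $8\max\{r(t),r(t')\}$ apart. By (6), their intervals $[t-Mr(t),t]\subset[0,T]$ are disjoint. The deleted intervals therefore have total length at most $32T/M$. Summing over the $N$ agents gives $T/10$.

By the Hardy–Littlewood weak-type inequality [11] and (3), the times violating one of the two conditions on $S$ in the definition of a quiet time have measure $O(D/(\omega\epsilon))$. By the choice of $W$,
$$\frac{T-1}{2}\le\frac T{10}+O\Big(\frac{D}{\omega\epsilon}\Big).$$
Hence $T=O(D^2L/d^2)$. After this time all agents are adjacent to the target, and they arrive within a further $1+\Delta$. ∎

**Remark 1 (The Ideal Process).** The bound $CD^2\log(2+N)$ is uniform in $\Delta$. It therefore holds for every limit of these trajectories as $\Delta\to0$.

## 5. Construction Of A Slow Swarm

We place agents along a closed polygon through the target and make them shuttle back and forth. Changing the lead at each corner keeps the polygon from shrinking quickly. A thin stream of agents, lost to the target, keeps the polygon connected to it.

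**Notation.** The notation of Section 4 is no longer in force. The parameters are an integer $n$ and a spacing $\delta\ge\Delta$, and $k=\log(1/\delta)$. Constants are chosen in the following order.

1. The constants $c,C,c_1,C_1,C_2,B$ depend only on the curve $\gamma$ below.
2. We then choose $a\le1/100$ small and $K$ large. Constants in $O(\cdot)$ may depend on these.
3. Finally, $\zeta$ is small and $k,n$ are large. We write $o(1)$ for quantities made small by these last choices.

Put $T=\zeta kn^2/K$. We may assume $T\ge1$.

### 5.1. The Template Polygon

Stretch the lemniscate of Bernoulli by a factor $2$ perpendicular to its axis. Its lobes are convex, with an obtuse angle at the node, and its curvature has simple zeros there. Scale it and parametrize it as $\gamma(y)$, with period $2$, speed $3/2$, and $\gamma(-y)=-\gamma(y)$.

A smooth immersed closed curve has a unique smooth evolution, for a short time, in which each point moves with the curvature vector [10]. Call this evolution $\gamma(y,z)$. Uniqueness preserves the symmetry, so $\gamma$ and its curvature continue to vanish at $y=0,1$. For $0\le z\le\zeta$, the curvature on $[0,1]$ is therefore comparable to $y(1-y)$.

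For $0\le t\le T$, define
$$G_j(t)=n\,\gamma\Big(\frac jn,\frac{Kt}{kn^2}\Big),\qquad\alpha_j=\frac{j(n-j)}{n^3},\qquad V_j=\frac{K\alpha_j}{k}.$$
The *template* is the closed polygon $0,G_2,\dots,G_{n-2},0$. The $G_j$ with $2\le j\le n-2$ are its *corners*, and the two sides at the target are its *end sides*. Adjacent corners have comparable $\alpha_j$, so we drop the index in local estimates.

Smoothness of $\gamma$ gives the following properties.

* End sides have length $3+o(1)$, and the other sides have length $3/2+o(1)$.
* At a corner, both sides lie inside the tangent to the curve, at angles between $c\alpha$ and $C\alpha$.
* A corner moves along the inward normal at a speed between $cV$ and $CV$. Tangents and sides rotate at rate at most $CV$.
* Within bounded distance of any of its points, the template is a nearly straight path, or two such paths meeting at the target at an obtuse angle.

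We also have
$$\alpha VT\le\zeta,\qquad\text{and}\qquad VT\le2\zeta\ \text{ on the end sides}.\tag{7}$$

On each side we use moving coordinates $(s,u)$, along and perpendicular to it, with origin at one of its ends. On an end side the origin is the target.

### 5.2. Agents And Rankings

A *cluster* is a row of agents with initial spacing $\delta/2$. The agents start on the template as follows.

* Each corner carries a *corner cluster*, which contains the corner and extends a distance $a+O(\delta)$ along both sides.
* Each ordinary side carries two *side clusters*, covering $s\in[0.4,0.6]$ and $s\in[0.9,1.1]$. Each end side carries one, covering $[1.9,2.1]$.
* Let $M=\lceil12T\rceil$ and $h=1/(20M)$. For $0\le m\le M$, each end side carries a *reserve agent* $r_m$ at $s=1.45+mh$ and a *gauge agent* $f_m$ at $s=2.45+(m-\frac12)h$.
* Each end side carries *couriers* at $s=0.6,0.7,\dots,1.4$.

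This configuration is connected, lies within distance $n$ of the target, and has $O(n/\delta+T)$ agents. We call all agents outside corner clusters *side agents*. Couriers with $s<1/2$ head straight for the target and are disregarded.

Time is divided into *phases* of length $\tau\in[1/k,2/k]$, a multiple of $\Delta$. Their directions alternate around the template, and two phases form a *cycle*. In a phase, the *leading* end side is the one directed towards the target, and the other is *trailing*.

On each end side, the reserve agent of least index becomes a courier at the start of the first trailing phase. This is repeated every $\lfloor1/(20\tau)\rfloor$ cycles. There are at most $11T+1\le M$ such releases, so $r_M$ stays in reserve.

During a cycle, each corner has a fixed frame $(\xi,\eta)$. It consists of the position, tangent and outward normal of that corner at the start of the cycle. The polygonal line through the corner cluster crosses the $\eta$-axis at a point $P=(0,Y)$. The cycle is *fast* at this corner if $Y\ge0$ at its start, and *slow* otherwise.

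At the start of every round we select, for each corner, an *anchor* $q_j$ and a *corner leader* $p_j$. The anchor belongs to the side cluster lying about one unit ahead, in the direction of the phase.

* In a slow cycle, $q_j$ is the member whose distance from $P$ is closest to $1$. The agent $p_j$ is the rearmost member of the corner cluster within distance $1$ of $q_j$.
* In a fast cycle, $q_j$ is the member whose distance from $P$ is closest to $0.94$. The agent $p_j$ is the member of the corner cluster nearest to $P$.

On each end side we select a courier with $s\in[0.6,0.85]$. On the leading end side we also select $r_M$. On the trailing end side we also select $f_m$, where $m$ is the least index still in reserve.

The selected agents are ranked by their position along the template, improving in the direction of the phase, with the target best. All other agents are ranked below them.

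### 5.3. Persistence Of The Construction

The *nominal position* of a side agent is the value of $s$ obtained by moving at unit speed in the direction of the phase, or towards the target once it is a courier. Except for couriers, it stays within $\tau$ of its initial value.

**Definition 5 (Regular State).** The swarm is *regular* if:

1. Consecutive members of each cluster are at most $\delta$ apart.
2. Each corner cluster, in its original order, is a polygonal graph over the $\xi$-axis with slopes at most $2B\alpha$ in modulus. Its ends lie on opposite sides of the origin with $a/2\le|\xi|\le2a$, and $|Y|\le\alpha/\sqrt k$.
3. Each side agent has $|u|\le\alpha/\sqrt k$. Its coordinate $s$ is within $1/100$ of its nominal position, and within $h/8$ on an end side.

Members of a cluster that meet are identified. The initial state is regular. In Lemmas 8–10 we assume regularity up to some time $t_*\le T$, and all conclusions refer to $[0,t_*]$.

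**Lemma 8 (Who Follows Whom).** *The selections exist and define a ranking. Moreover:*

1. *In a fast cycle, the whole corner cluster follows its anchor. In a slow cycle, $p_j$ and the members ahead of it follow the anchor, and the others follow $p_j$. In both cases $|x_{p_j}-P|\le6\delta$.*
2. *A side agent follows a side agent on the same side, an adjacent corner leader, or the target. That leader is at least $1/10$ ahead in $s$, in the agent's nominal direction.*
3. *Two members of a side cluster have different leaders only if the unit circle about the next corner leader separates them at the start of the round.*

*Proof.* The distance from the anchor to $P$ is within $\delta$ of its prescribed value. Distance to the anchor decreases along the corner cluster at rate $1-o(1)$, and no better selected agent is in range. Since $\Delta\le\delta$, Statement 1 follows.

On an ordinary side, the front cluster follows the next corner leader. A member of the rear cluster follows that leader if it is in range, and otherwise follows the anchor in the front cluster.

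Couriers are at most $0.2$ apart, and the last one always has $s\ge1.3$. So the selected couriers exist. They follow the target.

On the leading end side, reserve agents and couriers follow the selected courier or the target. The side cluster follows $r_M$. Gauge agents follow $r_M$ or the anchor.

On the trailing end side, gauge agents follow the corner leader. The side cluster follows the corner leader or $f_m$. The nominal distances from $f_m$ are at most $1-h/2$ for reserve agents, and at least $1+h/2$ for couriers. The actual distances differ from these by at most $h/4+O(\alpha^2/k)<h/2$. So the reserve agents follow $f_m$, while the couriers follow the selected courier or the target.

Finally, the angle at the target is obtuse. An agent in range of a selected agent on the other end side is thus in range of the target, and follows the target. Every agent has now been shown to have a better neighbor. ∎

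We use one identity repeatedly. Let $e=x_{i'}-x_i$, where $i'$ either shares the leader of $i$ or is the leader of $i$. Then
$$\dot e=\frac{-e+\varrho\,\dot x_{i'}}{\ell_i},\qquad\varrho=\ell_i-|x_{b(i)}-x_{i'}|,\qquad|\varrho|\le|e|.\tag{8}$$

**Lemma 9 (Corners).** *Edges of a corner cluster never lengthen, and their slopes are at most $B\alpha$ in modulus. Moreover $Y=O(V)$, and the fast cycles at a corner have total length $O(T/k)$.*

*Proof.* The cluster lies in $|\eta|\le(4aB+o(1))\alpha$. If $aB$ is small, the direction from any member to either anchor therefore descends with a slope between $c_1\alpha$ and $C_1\alpha$. We take $C_1$ large enough to bound the initial edge slopes as well.

Let $\Theta$ be the maximum of $C_1\alpha$ and the moduli of the edge slopes. Let $\widehat Y$ be the greatest height $\eta$ in the cluster.

*(Edges.)* By Lemma 8, identity (8) applies to every edge, with $i'$ its front end. So $|e|$ does not increase. The slope $\vartheta$ of the edge satisfies
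$$\dot\vartheta=(1+o(1))(\psi-\vartheta)/\ell_i,$$
where $\psi$ is the slope of the heading of $i'$. This is a slope towards the anchor, or a weighted mean of edge slopes. Hence $\Theta$ does not increase during a cycle. In a fast cycle, $\Theta-C_1\alpha$ is multiplied by at most $e^{-\tau}$. Also, $|\dot Y|\le2\Theta$.

*(Fast cycles.)* Each member descends by between $(2-o(1))c_1\alpha\tau$ and $2C_1\alpha\tau$. Its net horizontal displacement is $O(\alpha^2\tau)$. So $Y$ falls by between $c_1\alpha\tau$ and $3C_1\alpha\tau$, and $\widehat Y$ falls by at least $c_1\alpha\tau$.

*(Slow cycles.)* Here $\widehat Y$ does not increase. We claim that $Y$ falls by at most $34B\alpha\tau/k$ in a phase.

Let the phase be directed towards increasing $\xi$, and let $Y_0$ be the initial value of $Y$. Put $A=2B\alpha$ and $\mu=4A/k$, and define $F$ by
$$F(0)=Y_0-12A\sqrt\delta,\qquad F'(\xi)=-A+\mu\log\max\Big\{1,\frac{-\xi}{6\delta}\Big\}.$$
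Since $F'\ge A$ for $\xi\le-6\sqrt\delta$, we have $F(\xi)\le Y_0-A|\xi|$ everywhere. So $\min_i(\eta_i-F(\xi_i))$ is non-negative at the start of the phase.

We bound the derivative of this minimum at a minimizing agent $i$. If $i$ follows the anchor, then $\xi_i\ge-6\delta$, and the derivative is $\dot\eta_i+A\dot\xi_i\ge0$. If it follows $p=p_j$, then $\eta_p-\eta_i\ge F(\xi_p)-F(\xi_i)$, and the derivative is at least
$$-\frac1{\ell_i}\int_{\xi_i}^{\xi_p}\big(F'(\xi_i)-F'(\xi)\big)\,d\xi\ \ge\ -4\mu .$$
To check the last inequality, note that the integrand is at most $\mu\log2$ when $\xi_i\ge-12\delta$. Otherwise put $\rho=-\xi_i$. Then $\ell_i\ge\rho/2$, and the integrand is at most $\mu\log(\rho/|\xi|)$, whose integral over $[-\rho,\rho]$ is $2\mu\rho$.

Some member lies within $\delta$ of $P$. So $Y$ falls by at most $14A\sqrt\delta+16A\tau/k$. For large $k$ this is at most $17A\tau/k$, which proves the claim.

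*(Change of frame.)* Passing to the frame of the next cycle raises $Y$ by between $cV\tau$ and $CV\tau$. It changes $\Theta$ and $\widehat Y$ by at most $CV\tau$.

Choose $K\ge136B/c$. Including the change of frame, a slow cycle then raises $Y$ by at least $cV\tau/2$. For large $k$, a fast cycle still lowers $Y$. The rule for choosing cycles therefore keeps $|Y|=O(\alpha\tau)=O(V)$.

The first cycle is fast, and every fast cycle ends with $Y\ge-3C_1\alpha\tau$. At most $1+6C_1\alpha/(cV)$ slow cycles follow it. So the changes of frame between successive fast cycles add at most $C_2\alpha\tau$ to $\Theta$, where $C_2$ does not depend on $B$ or $K$.

Combined with the factor $e^{-\tau}$ in each fast cycle, this gives $\Theta\le(C_1+3C_2)\alpha$. We take $B=C_1+3C_2$.

Finally, $\widehat Y$ starts at $0$ and stays above $-O(\alpha\tau)$. It gains at most $CV\tau$ per cycle, and loses at least $c_1\alpha\tau$ in each fast cycle. The total length of the fast cycles is thus $O(\tau+VT/\alpha)=O(T/k)$. ∎

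**Lemma 10 (Sides).**

1. *Side agents have $u=O(V)$. They stay within $O(\zeta)$ of their nominal positions, and within $O(\zeta^2/T)$ on end sides.*
2. *Consecutive members of a side cluster stay within $(1/2+o(1))\delta$ of each other.*
3. *The ends of a corner cluster have $|\xi|=a+o(1)$.*

*Proof.* For an agent with heading $(v_s,v_u)$ in the moving coordinates,
$$\dot u=v_u+O(V),\qquad\dot s=v_s+\beta(t)+O(V|u|).\tag{9}$$
Here $\beta=O(\alpha V)$ comes from the motion of the origin along the side. It is common to all agents, and it vanishes when the origin is the target.

*(Statement 1.)* Corner leaders have $u=O(V)$ by Lemma 9. Let $\Psi(s)=U(20-s^2)$, where $U$ is a large constant multiple of $V$. Suppose a side agent has $u_i=\Psi(s_i)$, while its leader has $u_b\le\Psi(s_b)$. Then Lemma 8(2) gives
$$\frac d{dt}\big(u_i-\Psi(s_i)\big)\le-\frac{U(s_b-s_i)^2}{\ell_i}+O(V)+o(U)<0 .$$
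So no side agent crosses this barrier, and the same holds for $-u$.

Thus $u=O(V)$, $v_u=O(V)$, and $v_s=\pm1+O(V^2)$. The drift from the nominal position is $O(\alpha VT)$, and $O(V^2T)$ on end sides. Now apply (7).

*(Statement 2.)* Denote differences between two consecutive members by bars. Let $\chi$ be the indicator of the times at which their leaders differ.

At these times, Lemma 8 shows that the pair is at distance $1+O(\delta)$ from the point $P$ of the next corner. This distance decreases at rate at least $1/2$ throughout the phase, since $|\dot Y|=O(\alpha)$. So the integral of $\chi$ over a phase is $O(\delta)$.

By (8) and Statement 1,
$$\bar v_u=-\bar u/\ell_i+O(V\delta+V\chi),\qquad\dot{\bar u}=\bar v_u+O(V\delta).$$
Since $1/10\le\ell_i\le1$ and $\bar u(0)=0$, we obtain $\bar u=O(V\delta/\tau)=O(\alpha\delta)$ and $\int|\bar v_u|\,dt=O(\alpha\delta T)$.

Both headings are unit vectors within $O(V)$ of the direction of the phase, so $|\bar v_s|=O(V|\bar v_u|)$. Also $\dot{\bar s}=\bar v_s+O(V|\bar u|)$. Hence $\bar s$ changes in total by $O(\alpha V\delta T)=O(\zeta\delta)$.

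*(Statement 3.)* Use the coordinates of the side on which the end agent starts, with origin at its corner. Its link has length between $a/4$ and $1$. Its leader has $u_b=O(V)$ in slow cycles and $u_b=O(\alpha)$ in fast cycles. By Lemma 9 and (7),
$$\int u_b^2\,dt=O(V^2T+\alpha^2T/k)=O(\zeta).$$
From $\dot u=(u_b-u)/\ell_i+O(V)$ we get $\frac d{dt}u^2\le-u^2+O(u_b^2+V^2)$. So $\int u^2\,dt=O(\zeta)$.

Since $v_s=\pm1+O(u^2+u_b^2)$, with the sign of the phase, (9) gives $s=a+O(\tau+\zeta)$. ∎

**Proposition 3 (Slow Swarm).** *There are absolute constants $n_0,\delta_0,c,C>0$ with the following property. Let $n\ge n_0$ and $0<\Delta\le\delta\le\delta_0$. Then some connected swarm of at most $C(n/\delta+n^2\log(1/\delta))$ agents, within distance $n$ of the target, admits rankings under which an agent is still at distance at least $cn$ from the target at time $cn^2\log(1/\delta)$.*

*Proof.* If the swarm is regular up to $t_*<T$, then Lemmas 9 and 10 show that every bound in Definition 5 holds with room to spare, also across a change of frame. For the end sides this uses $O(\zeta^2/T)\le h/16$, which holds for small $\zeta$. By continuity, regularity persists up to time $T$. The corner cluster at $G_{\lfloor n/2\rfloor}$ remains at distance of order $n$ from the target throughout. ∎

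**Proposition 4 (Worst-Case Arrival Time).** *For the planar process of Definition 2, there are absolute constants $D_0,\Delta_0,c,C>0$ such that, for all $N\ge1$, $D\ge D_0$ and $0<\Delta\le\Delta_0$,*
$$c\min\{N,D^2L\}\le T^\star(N,D,\Delta)\le C\min\{N,D^2L\},\qquad L=\log(2+\min\{N,1/\Delta\}).$$

*Proof.* Propositions 1 and 2 give the upper bound. For bounded $N$, the lower bound follows by starting an agent at distance $1$.

For large $N$, take $\delta=\max\{\Delta,N^{-1/4}\}$, so that $k=\log(1/\delta)$ is comparable to $L$. Take
$$n=\big\lfloor c'\min\{D,\sqrt{N/k}\}\big\rfloor$$
with a small constant $c'$. Then $n\ge n_0$ if $D_0$ and $N$ are large, and Proposition 3 uses at most $N$ agents. Place any remaining agents at the target. The arrival time is at least $cn^2k$, which is comparable to $\min\{N,D^2L\}$. ∎

## 6. Future Work

The following questions remain open.

1. *Static environments.* The rankings of Section 5 are realized by time-dependent failure probabilities. Can probabilities that depend only on position force the same logarithmic factor?
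2. *Higher dimensions.* Case 2 of Lemma 7 uses the fact that a stream along a planar hull has only one inward perpendicular direction. We do not know whether the dependence on $N$ is still logarithmic in three dimensions.
3. *Unconverged measures.* In the implementable process of [1], measures may lag behind the motion, and an agent may temporarily have no better neighbor. Our bounds do not cover that situation.
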